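# Lists, Permutations, and the Whole Symmetry Group in Recursive Decoding of Reed-Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much noise recursive decoding of Reed-Muller codes can sustain if it is repeated for every permutation in the symmetry group. We study long codes of fixed order $r$ on the Gaussian and binary symmetric channels, with recursion terminated at the biorthogonal codes and ties counted as failures. For $r\ge3$, the whole group increases the sustainable noise power by a constant factor, which is found exactly (about 5.91 dB for $r=3$). For $r=2$, this factor has order $\ln n$, and the probability of success tends to the survival probability of a branching process. We also find the exact powers of the length $n$ that give the list size and the number of permutations needed for a fixed gain. Permutations of the second-order constituent codes always require a smaller power than lists. For codes of fixed rate on the binary symmetric channel, the whole group does not raise the decoding threshold.

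## 1. Introduction

Let $\left\{{m\atop r}\right\}$ be the Reed-Muller (RM) code of order $r$, length $n=2^m$, and distance $d=2^{m-r}$. The code is invariant under the affine group $GA(m)$, but its recursive decoding is not. Thus a block that is decoded incorrectly may be decoded correctly after a permutation. Our goal is to find how much can be gained if *all* permutations are available, and how many are needed for a given gain.

We use the Gaussian (AWGN) channel with noise power $\sigma^2$ and the binary symmetric channel (BSC) with error probability $p$. Let $\varepsilon$ be the difference between the posterior probabilities of 0 and 1, and let $s=\mathsf E\varepsilon^2$. Then $s\sim\sigma^{-2}$ as $\sigma\to\infty$, and $s=(1-2p)^2$ on the BSC. For a fixed order $r\ge2$, we put $q=2^{r-1}$ and let the channel vary so that
$$
ds^q/\ln n\to\beta\in(0,\infty),\qquad m\to\infty. \tag{1}
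$$
A smaller $\beta$ means a stronger noise.

Dumer and Shabunov [1] consider two recursive algorithms, $\Psi$ and $\Phi$, which end at the repetition codes and the biorthogonal codes, respectively. Dumer [3] proved that a simplified version of $\Phi$ succeeds on the BSC if $\beta>2$. For $r=2$, the same bound holds for the algorithm of Sidel'nikov and Pershakov [4]. The bound proved in [5] for projection-aggregation decoding has a larger constant.

Two enhancements, lists and permutations, are used in [1], [2]. Simulations showed that permutations reduce the number of candidates considerably, and an explanation of this effect was left open in [1]. Geiselhart et al. [6] run independent decoders on random elements of $GA(m)$. They found that these outperform permutations of the axes, and proved that triangular permutations have no effect. Qu, Tasbihi, and Kschischang [7] obtained further gains by permuting the constituent codes. All these gains were established by simulation.

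On the theoretical side, Coşkun and Pfister [8] bound the mean logarithm of the list size by a conditional entropy. Ivanov and Urbanke [9] show that near-optimum list decoding of RM codes of fixed rate needs exponential lists, and argue that permutation decoding also becomes inefficient. We are not aware of an earlier exact threshold for the whole group, or of exact exponents for either technique at fixed order.

To describe our results, let $x_+=\max(x,0)$ and
$$
\ell(\beta)=\sum_{i\ge0}(1-2^i\beta)_+,\qquad \rho(\beta)=\sum_{i\ge0}\bigl(1-\sqrt{2^i\beta}\bigr)_+^2 .
$$
Permutations are used in independent runs of $\Phi$, as in [6], and ties count as failures.

* A single run has threshold $\beta=1$. For $\beta<1$, the required list size is $n^{\ell(\beta)+o(1)}$.
* There is an explicit constant $\beta_r$, positive exactly when $r\ge3$, below which no element of $GA(m)$ gives a correct run, with high probability. Above $\beta_r$ we find the exponent of the required number of random permutations. It equals $\rho(\beta)$ if $r=2$ or $\beta\ge1/8$.
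* If the second-order constituent codes are permuted separately, the exponent is $\rho(\beta)$ for every $r$ and $\beta$.
* For $r=2$, the whole group raises the sustainable noise power from $\frac12\sqrt{n/\ln n}$ to the order $\sqrt{n\ln n}$. We find the limiting probability of success on this scale.
* For codes of fixed rate on the BSC, the whole group does not exceed the single-run thresholds $(d\ln d)/4$ and $(d\ln d)/2$ given in [1].

Note that $\rho(\beta)<\ell(\beta)$ for all $\beta<1$. For $\beta=1-\delta$ with small $\delta$, a list needs about $n^{\delta}$ candidates, whereas about $n^{\delta^2/4}$ permutations suffice. The reason is that a list must hold every word that beats the *typical* score of the transmitted word. A set of permutations only needs one member for which this score is *atypically high*.

Sections 2 and 3 describe the recursion and the algorithms. Section 4 analyzes a single run. Lists and permutations are studied in Sections 5 and 6, and second-order codes in Section 7. Section 8 gives numerical values.

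## 2. Recursive structure and flags

Code positions are the points of $\mathbb F_2^m$. The Plotkin construction splits a word $(\mathbf u,\mathbf u+\mathbf v)$ into $\mathbf v$ (a *left step*, which reduces the order) and $\mathbf u$ (a *right step*). Algorithm $\Phi$ stops at first-order codes and full spaces. The splitting is a linear bijection between $\mathbb F_2^n$ and the collections of words at these *end nodes*.

After an affine permutation, step $j$ folds the block along some direction $a_j$. The subspaces $V_j=\langle a_1,\dots,a_j\rangle$ form a *flag* $0=V_0\subset V_1\subset\dots\subset V_m$. The symbols of a node of depth $j$ are indexed by the cosets of $V_j$. There are at most $n^j$ partial flags $(V_1,\dots,V_j)$.

A first-order node is specified by the set $I=\{i_1<\dots<i_{r-1}\}$ of its left steps, and has depth $i_{r-1}$. With $i_0=0$, define its *weight*
$$
w(I)=\sum_{k=1}^{r-1}(2^{r-k}-1)(i_k-i_{k-1}-1).
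$$

We also attach a family of sets of positions to each symbol. At depth 0, position $x$ has the single set $\{x\}$. A right step merges two families. A left step takes all unions of a set from one family with a set from the other. Let $\mathcal S_I$ consist of all sets attached to the symbols of node $I$. Induction on the depth gives the following properties.

* $\mathcal S_I$ is a translation-invariant family of $q$-sets, and $|\mathcal S_I|=2^{w(I)+1}d$.
* A set $S\in\mathcal S_I$ has two points with difference in $V_i\setminus V_{i-1}$ if and only if $i\in I$. In particular, the families $\mathcal S_I$ of one flag are disjoint.

Finally, a *component* is a second-order node with no second-order ancestor, or a full-space end node of order at least 3. Every end node belongs to one component. A component is reached by at most $r-2$ left steps.

## 3. Decoding techniques

Write $\varepsilon=\tanh h$. The posterior probabilities are recalculated exactly, as in [1]:
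$$
\varepsilon^{\mathbf v}=\varepsilon'\varepsilon'',\qquad h^{\mathbf u}=h'+(-1)^{\hat v}h''. \tag{2}
$$
A *run* of $\Phi$ performs maximum-likelihood (ML) decoding at the end nodes, from left to right. A *prefix* is a sequence of codewords at the first several end nodes. Its *likelihood* is the average likelihood of all words in $\mathbb F_2^n$ with this prefix. We compare three algorithms.

> **Algorithm $\Phi(L)$.** At each end node, extend every stored prefix by every codeword of the node, and keep the $L$ most likely prefixes. Output the most likely survivor.

> **Algorithm $\Phi[\Pi]$.** Make one run for each permutation in $\Pi\subseteq GA(m)$. Output the most likely result.

> **Algorithm $\Phi^{\rm loc}(P)$.** Follow the recursion, but decode each second-order component by $\Phi[\Pi]$, with $P$ independent uniform affine permutations of that component.

For fixed $r$, each candidate costs $n^{1+o(1)}$ operations. A run that meets a tie fails, and prefixes tied across the boundary of a list are dropped. Ties have probability zero on the AWGN channel. We say that an algorithm *succeeds* or *fails* if its probability of correct decoding tends to 1 or 0.

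By symmetry, we assume that the zero word is sent, and denote the resulting distribution by $\mathsf P$. The *input* of a node is computed from (2) with all $\hat v=0$. An end node is *good* if zero is the unique ML decision for its input. A run is correct if and only if all its end nodes are good. Whether a node of depth $j$ is good depends only on the noise and on $V_1,\dots,V_j$.

Let $\mathsf P_*$ be the distribution obtained from a uniform word of $\mathbb F_2^n$. Under $\mathsf P_*$ the signs of the $\varepsilon_x$ are uniform, and $d\mathsf P/d\mathsf P_*=\prod_x(1+\varepsilon_x)$. Hence, on the original channel and on all channels produced by (2),
$$
\mathsf Ef(\varepsilon)=\mathsf E\,\varepsilon f(\varepsilon)\quad\text{for odd }f. \tag{3}
$$

Below $c$ denotes positive constants, and $\tilde O$ hides powers of $m$. An event is *negligible* if its probability is at most $\exp(-n^c)$. We may take unions of such events over all flags and all codewords.

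All results for fixed order are proved for any symmetric channels with
$$
|\varepsilon|=\tilde O(\sqrt s). \tag{4}
$$
The BSC satisfies (4). On the AWGN channel, erase the outputs with $|\varepsilon|>m\sqrt s$. This changes the received block with probability $ne^{-\Omega(m^2)}$ and multiplies $s$ by $1+o(1)$. Thus (4) can be assumed there too.

## 4. Analysis of a single run

**Weak nodes.** Our first estimate is Arimoto's converse [10], applied to one node after another. It holds for any order, and for $\Psi$ as well as $\Phi$. Given an end node $\nu$ with $M$ codewords and input $(\varepsilon_C)$, choose $\lambda>1$ and put
$$
T_\nu=\sum_C\varepsilon_C^2,\qquad
\phi_\nu=M^{1/\lambda-1}\prod_C\left[\frac{(1+\varepsilon_C)^\lambda+(1-\varepsilon_C)^\lambda}{2}\right]^{1/\lambda}.
$$

**Lemma 4.1.** *For a fixed flag, any set of end nodes, and any constants $f_\nu\ge0$,*
$$
\mathsf P\{\text{every }\nu\text{ is good and has }\phi_\nu\le f_\nu\}\le\prod_\nu f_\nu .
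$$

*Proof.* Send a uniform word, and give the decoder the true words at the earlier end nodes. Given these words and the channel output, the symbols at $\nu$ are independent, with the posterior probabilities computed by (2). Multiplying each computed input by the signs of its true word gives inputs with joint distribution $\mathsf P$.

Therefore, under $\mathsf P$, given the inputs of the earlier end nodes and all $|\varepsilon_C|$, the signs at $\nu$ have density $\prod_C(1+\varepsilon_C)$ relative to uniform signs. With uniform signs, $\nu$ is good with probability at most $1/M$. By Hölder's inequality, its conditional probability of being good is at most $\phi_\nu$. Now multiply over the nodes. ∎

For $\lambda\ge2$, Bonami's two-point inequality [12] bounds each factor of the product in $\phi_\nu$ by $(1+(\lambda-1)\varepsilon_C^2)^{1/2}$. Hence
$$
\phi_\nu\le M^{1/\lambda-1}\exp\{(\lambda-1)T_\nu/2\}. \tag{5}
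$$
If $\lambda>1$ is fixed and $\max|\varepsilon_C|\to0$, Taylor's formula gives (5) with $(1+o(1))T_\nu$ in place of $T_\nu$.

**Strong nodes.** Now fix $r$. Let $e^{-\zeta}$ be the Bhattacharyya parameter of the channel at a node of length $N$.

**Lemma 4.2.** *Suppose $ns^{q/2}\ge n^{1/3}$. A node reached by at most $r-2$ left steps has $N\zeta\ge cn^{1/3}$. A first-order node reached with $u$ right steps has $N\zeta\ge c\min(2^uns^q,n^{1/3})$.*

*Proof.* Initially $e^{-\zeta}=\mathsf E_*\sqrt{1-\varepsilon^2}$, so $\zeta\ge s/2$. A right step replaces the parameter $Z$ by $Z^2$, and a left step by at most $2Z-Z^2$ [13]. Thus $\zeta$ becomes $2\zeta$ or at least $c\min(\zeta^2,\zeta)$. By induction, $\zeta\ge c2^us^{2^i}$ after $u$ right and $i$ left steps. Since $N=n2^{-u-i}$, the first claim follows. One more left step from $i=r-2$ gives the second. ∎

By the union bound, ML decoding of the whole code, of each component, and of each full space is then correct outside a negligible event. Also, a first-order node is not good with probability at most
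$$
2n\exp\{-c\min(2^uns^q,n^{1/3})\}. \tag{6}
$$

**Gaussian approximation.** In the rest of this section, $ns^q=O(\ln n)$. Call a subspace *small* if it has $\tilde O(1)$ elements. Put $z_S=\prod_{x\in S}(\varepsilon_x/\sqrt s)$. By (3), for $q$-sets $S,S'$,
$$
\mathsf Ez_S=s^{q/2},\qquad \mathsf Ez_Sz_{S'}=s^{|S\triangle S'|/2}. \tag{7}
$$
The codewords of a node $I$ of depth $j$ are the affine functions $g$ that are constant on the cosets $C$ of $V_j$. Let $\mu_I^2=s^q|\mathcal S_I|$. Define the *score* of $g$ and its linearization by
$$
X_I(g)=\frac1{\mu_I}\sum_C(-1)^{g(C)}h_C,\qquad
\hat X_I(g)=|\mathcal S_I|^{-1/2}\sum_{S\in\mathcal S_I}(-1)^{g(S)}z_S .
$$
ML decoding maximizes the score. Note that $\mathsf E\hat X_I(0)=\mu_I$, and $\mathsf E\hat X_I(g)=0$ for nonconstant $g$.

**Lemma 4.3.** *Outside a negligible event, for all flags, all nodes $I$ with small $V_j$, and all $g$,*
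$$
|X_I(g)-\hat X_I(g)|\le n^{-c},\qquad T_I=(1+o(1))\mu_I^2 .
$$

*Proof.* Use (4) and $\tanh h=h+O(h^3)$. By induction, after $i$ left steps both $h_C$ and $\varepsilon_C$ equal $s^{2^{i-1}}(\sum z_S+\tilde O(s))$, where $S$ runs over the sets attached to $C$. At node $I$, write $h_C=s^{q/2}(\sum z_S+R_C)$, with $R_C=\tilde O(s)$. Let $A$ be the number of terms in this sum. By (3) and (7),
$$
\mathsf Eh_C=\mathsf Eh_C\varepsilon_C=s^q(A+\tilde O(s)).
$$
Therefore $\mathsf ER_C=\tilde O(s^{1+q/2})$. It follows that $X_I(g)-\hat X_I(g)$ has mean $\tilde O(s)$. It is a sum of at most $n$ independent terms of size $\tilde O(s/\sqrt n)$. By Hoeffding's inequality, its absolute value exceeds $\sqrt s$ with negligible probability.

Similarly, $T_I$ has mean $(1+\tilde O(s))\mu_I^2$ and independent terms of size $\tilde O(s^q)$. Hoeffding's inequality again applies. ∎

A *form* on a small subspace $W$ is a sum $\sum_S\omega_Sz_S$ over $q$-sets that lie in cosets of $W$, with $\omega_S=\tilde O(n^{-1/2})$. Forms are *orthonormal* if their coefficient vectors are.

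We use Zaitsev's theorem [14] in its coupling form. Consider a sum of independent centered vectors in $\mathbb R^D$, each of norm at most $b$. For every $\delta>0$, the sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\delta$ with probability at most $c_1D^{5/2}\exp\{-\delta/(c_2D^{5/2}b)\}$.

**Lemma 4.4.** *Let $Y_1,\dots,Y_D$, $D\le m$, be orthonormal forms on $W$. They can be coupled with independent standard Gaussian variables $N_i$ so that $|Y_i-\mathsf EY_i-N_i|\le n^{-c}$ for all $i$, outside a negligible event. If each interval $J_i$ contains a unit subinterval of $[-m,m]$, then*
$$
\mathsf P\{Y_i-\mathsf EY_i\in J_i\text{ for all }i\}=(1+O(n^{-c}))\prod_i\Pr\{N_i\in J_i\}. \tag{8}
$$

*Proof.* The vector $(Y_i)$ is a sum, over the cosets of $W$, of independent vectors of norm $\tilde O(n^{-1/2})$. By (7), its covariance $\Sigma$ differs from the identity by $\tilde O(s)$. Apply Zaitsev's theorem with $\delta=n^{-1/4}$, and note that $\|\Sigma^{1/2}N-N\|\le\sqrt s$ outside a negligible event.

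Moving the endpoints of $J_i$ by $n^{-c}$ changes its Gaussian measure by a factor $1+\tilde O(n^{-c})$. The product in (8) is at least $\exp(-m^{O(1)})$, so negligible events do not affect it. ∎

By Lemma 4.3, any linearization $\hat X_I(g)$ among these forms may be replaced by the score $X_I(g)$.

## 5. Analysis of list decoding

**Theorem 5.1.** *Fix $r\ge2$ and $\gamma\ge0$, assume (1), and let $L=\lceil n^\gamma\rceil$. Then $\Phi(L)$ succeeds if $\gamma>\ell(\beta)$ and fails if $\gamma<\ell(\beta)$. If $\beta>1$, it succeeds with $L=1$.*

*Proof.* Call a nonzero prefix a *rival* if it is at least as likely as the zero prefix of the same length. Decoding is correct if every stage has fewer than $L$ rivals and the last stage has none.

Let $\mathsf P_{\mathbf a}$ be the output distribution for a uniform word with prefix $\mathbf a$. The likelihoods at a given stage are invariant under sign changes by words with zero prefix. Hence they have the same distribution under $\mathsf P$ and $\mathsf P_{\mathbf 0}$. The probability that $\mathbf a$ is a rival is therefore at most the Bhattacharyya coefficient of $\mathsf P_{\mathbf 0}$ and $\mathsf P_{\mathbf a}$. This coefficient can only increase if we pass to a function of the output.

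**Step 1. Completed components.** Suppose that $\mathbf a$ includes the whole of its first nonzero component. Pass to the input of this component. Its code has relative distance at least $2^{-r}$, so Lemma 4.2 bounds the coefficient by $\exp(-cn^{1/3})$. There are $2^{O(m^r)}$ prefixes. Thus, outside a negligible event, no such prefix is a rival. In particular, the last stage has no rivals.

Any other prefix is nonzero only in the current second-order component. Let this component have length $N$ and input $(h_x)$, and be reached with $u$ right steps. Suppose that $i$ of its first-order nodes have been decoded, along directions that span $V$. The prefix is then a quadratic function $f$, taken modulo the functions constant on the cosets $C$ of $V$. There are $\prod_{j<i}(N/2^j)$ such classes. Up to a common factor, their likelihoods are
$$
\Lambda(f)=\prod_C\frac{\cosh\sum_{x\in C}(-1)^{f(x)}h_x}{\prod_{x\in C}\cosh h_x}. \tag{9}
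$$

**Step 2. Deep stages.** Let $u+i>k$, where $k$ is a large constant. For some $a\in V$, the derivative $D_af(x)=f(x+a)+f(x)$ is a nonzero affine function. So $f$ is nonconstant on at least half of the cosets. On each of them it takes both values at least $\lceil2^{i-2}\rceil$ times.

In each such coset, choose two groups of this size, one for each value. Add the $h_x$ within each group, and apply a left step to the two sums. This produces the channel of a first-order node with $u+(i-2)_+$ right steps. It carries 0 under $\mathsf P_{\mathbf 0}$ and 1 under $\mathsf P_{\mathbf a}$.

By Lemma 4.2, $f$ is a rival with probability at most $\exp\{-c\min(2^{u+i}m,n^{1/3})\}$. There are at most $n^i$ choices of $f$, and $O(m^r)$ stages. For large $k$, the total probability tends to zero.

**Step 3. Shallow stages.** Only finitely many stages have $u+i\le k$. Let $s'$ be the second moment of $\varepsilon$ at the component, and $I$ its first end node. The calculations of Lemma 4.3 give $h_x=\tilde O(\sqrt{s'})$, $\mathsf Eh_x\sim\mathsf Eh_x^2\sim s'$, and
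$$
Ns'^2/2\sim2\beta'\ln n,\qquad \beta'=2^{w(I)}\beta\ge\beta .
$$

Use $\ln\cosh y=y^2/2+O(y^4)$ in the numerator of (9). The remainder on one coset is $\tilde O(1/n)$. With uniform signs, its mean does not depend on $f$. The actual density on one coset is $1+\tilde O(\sqrt{s'})$ relative to uniform signs. By Hoeffding's inequality, the sum of the remainders is the same for all $f$ up to $o(1)$, outside a negligible event. Consequently,
$$
\ln\frac{\Lambda(f)}{\Lambda(0)}=\sum_{a\in V\setminus U}\bigl(A_a(f)-A_a(0)\bigr)+o(1),\qquad
A_a(f)=\sum_{\{x,x+a\}}(-1)^{D_af(x)}h_xh_{x+a},
$$
where $U=\{a\in V:D_af=0\}$ is a proper subspace of $V$.

Put $J=|V\setminus U|$. By Chebyshev's inequality, with probability tending to 1,
$$
\sum_{a\in V\setminus U}A_a(0)=(2J\beta'+o(1))\ln n\quad\text{for every }U .
$$
The sum $\sum_{a\in V\setminus U}A_a(f)$ has mean at most 0 and variance $(2J\beta'+o(1))\ln n$. The cosets contribute independent terms of size $\tilde O(s')$. By Bernstein's inequality, this sum reaches the above value with probability at most $n^{-J\beta'+o(1)}$.

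A class $f$ with a given $U$ is determined by $i-\dim U$ derivatives, each with at most $N$ choices. Apart from the exceptional events above, the mean number of such rivals thus has exponent at most
$$
i-\dim U-J\beta'=\sum_{j=\dim U}^{i-1}(1-2^j\beta')\le\ell(\beta).
$$
This exponent is negative if $\beta>1$. Markov's inequality proves both claims of success.

**Step 4. Converse.** Let $\gamma<\ell(\beta)$. Take the first component, where $\beta'=\beta$, and choose $i$ with $\ell(\beta)=i-(2^i-1)\beta$. Let $\mathcal L$ be the list at this stage. Under $\mathsf P_*$, all $n^{i+o(1)}$ prefixes are equally likely to belong to $\mathcal L$. Also, $\mathcal L$ is invariant under sign changes that are constant on the cosets of $V$. Hence, for any $\Gamma$,
$$
\mathsf P\{0\in\mathcal L\}=\mathsf E_*[\Lambda(0);\,0\in\mathcal L]\le\mathsf P\{\Lambda(0)>\Gamma\}+\Gamma Ln^{-i+o(1)}. \tag{10}
$$

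Write $\Lambda(0)=\prod_C(1+\Delta_C)$, where $\Delta_C$ is the sum of the products $\prod_{x\in S}\varepsilon_x$ over the nonempty even subsets $S\subseteq C$. Then $\Delta_C=o(1)$, $\mathsf E_*\Delta_C=0$, and $\mathsf E_*\Delta_C^2\sim\binom{2^i}{2}s'^2$. Therefore
$$
\mathsf E\ln(1+\Delta_C)=\mathsf E_*(1+\Delta_C)\ln(1+\Delta_C)\sim\tfrac12\mathsf E_*\Delta_C^2 .
$$
So $\ln\Lambda(0)$ has mean $((2^i-1)\beta+o(1))\ln n$ and variance $O(\ln n)$. Both terms in (10) vanish for $\Gamma=n^{(2^i-1)\beta+\eta}$ with $0<\eta<\ell(\beta)-\gamma$. ∎

## 6. Analysis of permutation decoding

Put $\tau=\sqrt{2\ln n}$ and $b_I=\sqrt{2^{w(I)}\beta}$. At node $I$, the score of zero is typically $b_I\tau$, while the best wrong score is about $\tau$. Raising the former to $\tau$ has probability about $n^{-(1-b_I)_+^2}$. This suggests the costs
$$
\kappa_j(\beta)=\sum_{\substack{I\subseteq\{1,\dots,j\}\\|I|=r-1}}(1-b_I)_+^2,\qquad \kappa(\beta)=\lim_{j\to\infty}\kappa_j(\beta).
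$$
Only finitely many terms are nonzero. The first $j$ folding directions offer about $n^j$ choices, so we define
$$
\beta_r=\inf\{\beta>0:\ \kappa_j(\beta)\le j\text{ for all }j\}. \tag{11}
$$
Since $\kappa_j(\beta)$ increases to $\binom j{r-1}$ as $\beta\downarrow0$, we have $\beta_2=0$ and $\beta_r>0$ for $r\ge3$.

**Theorem 6.1.** *Fix $r\ge2$ and assume (1).*

*(a) If $\beta>\beta_r$ and $\gamma>\kappa(\beta)$, then $\Phi[\Pi]$ succeeds with $\lceil n^\gamma\rceil$ independent uniform permutations. So does $\Phi[GA(m)]$.*

*(b) If $\beta<\beta_r$, then with probability tending to 1 no element of $GA(m)$ gives a correct run.*

*(c) If $\gamma<\kappa(\beta)$, then $\Phi[\Pi]$ fails for any set of at most $\lceil n^\gamma\rceil$ permutations, $\gamma\ge0$, chosen independently of the noise.*

*(d) If $\beta<1$, then $\Phi[\Pi]$ fails for the set of all $m!$ permutations of the axes.*

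*Proof.* **Step 1. Converse statements.** Fix $j$. For each $I\subseteq\{1,\dots,j\}$ with $b_I<1$, take $\lambda=1/b_I$ in (5). By Lemma 4.3, outside a negligible event, every flag has
$$
\phi_I\le n^{b_I-1+(1/b_I-1)b_I^2+o(1)}=n^{-(1-b_I)^2+o(1)}.
$$
By Lemma 4.1, a given partial flag of length $j$ makes all these nodes good with probability at most $n^{-\kappa_j(\beta)+o(1)}$.

For (b), choose $j$ with $\kappa_j(\beta)>j$ and sum over at most $n^j$ partial flags. For (c), choose $j$ with $\kappa_j=\kappa$. For (d), take $j=r-1$ and note that the axes give at most $m^{r-1}$ partial flags.

**Step 2. A sufficient event.** Let $\beta>\beta_r$. Each $\kappa_j$ is strictly decreasing where it is positive, so $\kappa_j(\beta)<j$ for all $j\ge1$. Choose $\eta>0$ so small that the numbers $\alpha_I=(1+\eta-b_I)_+$ satisfy
$$
\kappa'_j:=\sum_{I\subseteq\{1,\dots,j\}}\alpha_I^2<j\quad(j\ge1),\qquad \kappa':=\sum_I\alpha_I^2<\gamma .
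$$
Choose a constant $k$ such that $\alpha_I=0$ beyond depth $k$. By (6), we may also require that, for a given flag, all deeper end nodes are good except with probability $n^{-\gamma-1}$.

For a translation class $\mathcal T$ of $q$-sets, put
$$
G_{\mathcal T}=|\mathcal T|^{-1/2}\sum_{S\in\mathcal T}(z_S-s^{q/2}).
$$
Here $n/q\le|\mathcal T|\le n$. Distinct classes give centered orthonormal forms, and these do not depend on a flag.

Given a flag, the families $\mathcal S_I$ of depth at most $k$ split into a bounded number of classes. For $\mathcal T\subseteq\mathcal S_I$, put $\alpha_{\mathcal T}=\alpha_I\sqrt{|\mathcal T|/|\mathcal S_I|}$. Let $A$ be the event that
$$
|G_{\mathcal T}-\alpha_{\mathcal T}\tau|\le1\quad\text{for all these classes}.
$$
By (8), $\mathsf P(A)=n^{-\kappa'+o(1)}$.

On $A$, each of these nodes has $\hat X_I(0)=(b_I+\alpha_I+o(1))\tau\ge(1+\eta-o(1))\tau$. If $g$ is nonconstant, some translation complements $g$. Hence $\hat X_I(g)$ is orthogonal to every $G_{\mathcal T}$, and (8) gives
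$$
\mathsf P\{X_I(g)>(1+\eta/2)\tau\mid A\}=o(1/n).
$$
Also, $X_I(1)=-X_I(0)$. Thus, given $A$, the run is correct with probability $1-o(1)$.

**Step 3. Second moment.** We argue as for small subgraphs of a random graph [11]. Take two independent uniform flags with events $A,A'$, and let $U=V_k\cap V'_k$. Then $\dim U=j$ with probability $O(n^{-j})$. Indeed, $V_k$ has a bounded number of $j$-dimensional subspaces, and each lies in $V'_k$ with probability $O(n^{-j})$.

If $j=0$, the two events share no class, and (8) gives $\mathsf P(A\cap A')\sim\mathsf P(A)^2$.

If $j\ge1$, let $J$ be the set of the $j$ indices $i$ with $U\cap V_i\ne U\cap V_{i-1}$. All differences within a set of a shared class lie in $U$. By Section 2, a shared class $\mathcal T\subseteq\mathcal S_I$ must have $I\subseteq J$. The increasing bijection from $J$ to $\{1,\dots,j\}$ increases no weight $w(I)$. Therefore
$$
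\sum_{\text{shared }\mathcal T}\alpha_{\mathcal T}^2\le\sum_{I\subseteq J}\alpha_I^2\le\kappa'_j .
$$
Drop the shared conditions from $A$ and apply (8) on $V_k+V'_k$. This gives $\mathsf P(A\cap A')\le n^{\kappa'_j+o(1)}\mathsf P(A)^2$.

Let $Y$ count the sampled permutations for which the event $A$ occurs. Then $\mathsf EY\to\infty$, and
$$
\frac{\mathsf EY^2}{(\mathsf EY)^2}\le1+o(1)+\sum_{j=1}^kn^{\kappa'_j-j+o(1)}\to1 .
$$
So $Y\ge\mathsf EY/2$ with high probability. By Step 2, the incorrect runs among these $Y$ have mean number $o(\mathsf EY)$. Hence some run is correct. Its result is selected, since ML decoding is correct by Lemma 4.2. ∎

The barrier $\beta_r$ arises because one flag has to serve many components at once. It disappears if the components are permuted separately, which is an instance of the scheme of [7].

**Theorem 6.2.** *Fix $r\ge2$ and $\gamma\ge0$, and assume (1). Then $\Phi^{\rm loc}(\lceil n^\gamma\rceil)$ succeeds if $\gamma>\rho(\beta)$ and fails if $\gamma<\rho(\beta)$.*

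*Proof.* Let $k$ be a large constant. By Lemma 4.2, with high probability both the first run and ML decoding are correct in every component with more than $k$ right steps. There are finitely many other components. As in Step 3 of Theorem 5.1, each satisfies (4), and satisfies (1) for order 2 with some $\beta'\ge\beta$. The first component has $\beta'=\beta$. For order 2 we have $\kappa=\rho$ and $\beta_2=0$. Now apply Theorem 6.1(a) and (c). ∎

**Codes of fixed rate.** Here $r\sim m/2$, and the weak nodes are too numerous for the group to help.

**Theorem 6.3.** *Consider RM codes whose rate tends to a limit in $(0,1)$, and fix $\eta>0$. On a BSC with $(1+\eta)(d\ln d)/2\le pn\le n/2$, the probability that some element of $GA(m)$ gives a correct run of $\Phi$ is at most $2^{-m^2}$ for large $m$. The same holds for $\Psi$, with $(d\ln d)/4$ in place of $(d\ln d)/2$.*

*Proof.* Let $A=\lceil2m^{2/3}\rceil$. Take the $A^3$ first-order nodes that have fewer than $A$ right steps immediately before each of their last three left steps, and no other right steps. A right step at most doubles $\max|\varepsilon|$, and a left step squares it. Each of these nodes therefore has
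$$
T\le2d\cdot2^{28A}(1-2p)^{2^r}\le2^{28A+1}d^{-\eta}\to0 .
$$
By Lemma 4.1 and (5) with $\lambda=2$ and $M\ge2$, a run is correct with probability at most $2^{-(4-o(1))m^2}$. It remains to use $|GA(m)|\le2^{m^2+m}$. For $\Psi$, take repetition nodes instead. The exponent $2^r$ then becomes $2^{r+1}$. ∎

## 7. Second-order codes

For $r=2$, any fixed gain is attainable, so the limit of the whole group lies on another scale. After $j$ steps there are $M_j-1$ choices of $V_{j+1}$, where $M_j=n/2^j$. The next end node has $M_j$ codewords. Thus even on a useless channel, about one choice gives the correct decision by chance, and the correct partial flags branch critically.

Let $t\ge0$ and $t_j=2^{j/2}t$. Consider a branching process with one ancestor, in which each member of generation $j$ has a Poisson number of children with mean $e^{t_j}$. Let $\mathcal Z_K$ be the size of generation $K$, and $\theta(t)$ the probability of survival. Then
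$$
\theta(t)=1-\exp\{-e^t\,\theta(\sqrt2\,t)\}.
$$
Comparison with the process of constant mean $e^t$ shows that $\theta(0)=0$, that $\theta(t)>0$ for $t>0$, and that $\theta(t)\to1$ as $t\to\infty$.

**Theorem 7.1.** *Let $r=2$ and $s\sqrt{n\ln n}\to t\in[0,\infty)$. Then the probability that $\Phi[GA(m)]$ decodes correctly tends to $\theta(t)$.*

*Proof.* The partial flags form a tree. An edge $e$ of level $j$ leads from $(V_1,\dots,V_j)$ to $(V_1,\dots,V_{j+1})$ and represents the node $I=\{j+1\}$. Its family $\mathcal S_I$ consists of all pairs with difference in the *support* $B_e=V_{j+1}\setminus V_j$. Denote its scores by $X_e(g)$ and put $\mu_j=\mu_I$. Then $\mu_j=2^{j/2}\mu_0$ and $\mu_0\tau\to t$.

Let $Q$ be the Gaussian tail function, and define $\tau_j(x)$ by $M_jQ(\tau_j(x))=x$. An edge is *$R$-good* if it is good and $X_e(0)>\tau_j(R)$. Let $Z_K$ and $Z_K^R$ count the paths of length $K$ from the root whose edges are all good or all $R$-good, respectively. Let $\mathcal Z_K^R$ be the analogue of $\mathcal Z_K$ with means $(1-e^{-R})e^{t_j}$.

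We first fix $K$ and $R$ and compute the factorial moments of $Z_K^R$. A tuple of $l$ distinct paths forms a subtree with $E$ edges, whose supports span a space of dimension $D\le E$. Let $H$ be the event that every edge of this subtree has $X_e(0)>\tau_j(R)$.

**Step 1. Subtrees with $D=E$.** The supports are disjoint. So the forms $\hat X_e(g)$, for all edges $e$ and linear $g$, are orthonormal. We compare them with a model in which they are independent Gaussian variables with the same means and unit variance.

Let $B$ count the pairs $(e,g)$ with linear $g\ne0$ and $|X_e(g)|\ge X_e(0)$. We need $\mathsf P\{H,B=0\}$. For fixed $i$, the quantity $\mathsf E[\binom Bi;H]$ is a sum of probabilities of events that involve $E+i$ scores. Each has probability $n^{-O(1)}$ in the model.

Tightening or relaxing the inequalities of such an event by $O(n^{-c})$ amounts to shifting the absolute values of the scores by $O(n^{-c})$. This changes the Gaussian density on $[-m,m]^{E+i}$ by a factor $1+o(1)$, and the complement of this cube has probability $e^{-\Omega(m^2)}$. By Lemma 4.4, $\mathsf E[\binom Bi;H]$ is thus asymptotic to its value in the model. That value is at most $\Pr(H)(ER)^i/i!$. The Bonferroni inequalities now show that $\mathsf P\{H,B=0\}$ equals its value in the model up to $o(n^{-E})$.

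In the model the edges are independent. If $\mu_j=0$, symmetry shows that an edge is $R$-good with probability
$$
M_j^{-1}\bigl[1-(1-2R/M_j)^{M_j/2}\bigr]\sim(1-e^{-R})/M_j .
$$
The mean $\mu_j$ multiplies the density of $X_e(0)$ at $x$ by $\exp(\mu_jx-\mu_j^2/2)$. This factor tends to $e^{t_j}$ on $[\tau_j(R),\tau_j(R)+1]$, and larger $x$ contribute $o(1/n)$.

A given shape of subtree has $(1+o(1))\prod_eM_{j(e)}$ placements with $D=E$. Their total contribution tends to $\prod_e(1-e^{-R})e^{t_{j(e)}}$. The sum of these products over all shapes with $l$ labelled leaves is the $l$th factorial moment of $\mathcal Z_K^R$.

**Step 2. Subtrees with $D<E$.** There are $O(n^D)$ such subtrees, so it suffices to prove $\mathsf P(H)=o(n^{-D})$.

Order the edges with ancestors first. Call an edge *new* if its support enlarges the span of the earlier supports. Its support is then disjoint from that span. There are $D$ new edges. Let $e$ be the first edge that is not new.

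We claim that $B_e$ meets the support of at most one new edge $f$. Such an $f$ must precede $e$. Choose a vector $a_f\in B_f$ for each edge preceding $e$. These vectors are independent. Every vector of $B_f$ equals $a_f$ plus a combination of the vectors of the ancestors of $f$. If $B_f$ meets $B_e$, then $f$ is not an ancestor of $e$. All vectors of $B_e$ have the same coordinates at the non-ancestors of $e$, and $f$ is the deepest non-ancestor with a nonzero coordinate. This determines $f$.

Also, $B_f\ne B_e$. Otherwise the two edges would start from the same subspace, hence from the same vertex, and would coincide. Since the supports are distinct affine subspaces,
$$
|B_e\cap B_f|^2\le|B_e|\,|B_f|/2 .
$$

Let $G_a$ be the variable $G_{\mathcal T}$ for the class of pairs with difference $a$. Let $u_f$ be the normalized indicator of $B_f$. Then $\hat X_f(0)=\langle u_f,G\rangle+o(1)$. The vector
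$$
\xi=\tfrac14u_e+\sum_{f\text{ new}}u_f
$$
has $\|\xi\|^2\le D+\frac{\sqrt2}4+\frac1{16}$. Outside a negligible event, $H$ implies $\langle\xi,G\rangle\ge(D+\frac14-o(1))\tau$. Since
$$
(D+\tfrac14)^2/\|\xi\|^2\ge2(D+\tfrac14)-\|\xi\|^2>D+0.08,
$$
formula (8) gives $\mathsf P(H)=o(n^{-D})$.

**Step 3. Upper bound.** The generating function of $\mathcal Z_K^R$ is entire, so its moments determine its distribution. Hence $Z_K^R$ converges in distribution to $\mathcal Z_K^R$, and
$$
\mathsf EZ_K^R\to(1-e^{-R})^K\prod_{j<K}e^{t_j}.
$$
Next use (5) with $\lambda=\sqrt{2\ln M_j}/\mu_j\to\infty$. Outside a negligible event, every edge of level $j<K$ has $\phi_e\le(e^{t_j}+o(1))/M_j$. By Lemma 4.1, $\limsup\mathsf EZ_K\le\prod_{j<K}e^{t_j}$.

It follows that $\limsup_m\mathsf P\{Z_K\ne Z_K^R\}\to0$ as $R\to\infty$. Thus $\mathsf P\{Z_K>0\}\to\Pr\{\mathcal Z_K>0\}$. A correct run requires $Z_K>0$ for every $K$. This gives the upper bound $\theta(t)$, and proves the theorem for $t=0$.

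**Step 4. Many good paths.** Let $t>0$. Put $R=K$ and $Z_*=e^{-K}\prod_{j<K}e^{t_j}$. We claim that
$$
\liminf_{K\to\infty}\Pr\{\mathcal Z_K^K\ge Z_*\}\ge\theta(t). \tag{12}
$$
Indeed, a fixed generation $K_0$ is nonempty with limiting probability at least $\theta(t)$. For large $K$, one of its members has at least $2Z_*$ descendants in generation $K$ on average. The relative variance of this number is the sum of the reciprocal mean sizes of its successive generations, which is $O(e^{-t_{K_0}})$. Apply Chebyshev's inequality and let $K_0\to\infty$.

**Step 5. Extension to a full flag.** Let $k=\lceil5\log_2m\rceil$. Then $2^kns^2\ge cm^4$. By Lemma 4.2 and (6), with high probability all end nodes deeper than $k$ are good for all flags. So we only need to reach depth $k$.

For $K\le j<k$, call an edge of level $j$ *high* if $X_e(0)>\tau_j(e^{-j^2})$, and put $\pi_j=Q(\tau_j(e^{-j^2})-\mu_j)$. Note that $\tau_j(e^{-j^2})\sim\tau$ uniformly in $j$. The inequality $Q(x-\mu)\ge Q(x)e^{\mu x-\mu^2/2}$, used with $\mu=\min(\mu_j,1)$, gives
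$$
M_j\pi_j\ge\exp\{-j^2+\tfrac12\min(t_j,\tau)-\tfrac12\}\ge2e^{j^2},
$$
provided that $K$ is large and $m$ is large given $K$.

If $Z_K^K\ge Z_*$, start a walk at the end of a uniformly chosen $K$-good path of length $K$. At depth $j$, move along a uniformly chosen high edge if there are at least $(M_j-1)\pi_j/2$ of them, and stop otherwise.

For a vertex $v$ of depth $j$, let $H_v$ be the event that the first $K$ edges of its path have $X_e(0)>\tau_i(K)$ and the remaining edges are high. Given the noise, the walk visits $v$ with probability at most
$$
\frac{\mathbf 1(H_v)}{Z_*}\prod_{K\le i<j}\frac2{(M_i-1)\pi_i}.
$$
By (8), $\mathsf P(H_v)\sim\prod_{i<K}(Ke^{t_i}/M_i)\prod_{K\le i<j}\pi_i$. Suppose that some events $F_v$ satisfy $\mathsf P(F_v\mid H_v)\le\delta$. Summing over $v$, we see that the walk visits a vertex of depth $j$ at which $F_v$ occurs with probability at most
$$
(1+o(1))(eK)^K2^{j-K}\delta. \tag{13}
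$$

The walk can go wrong in two ways. First, it can stop at $v$. The path to $v$ and any two edges leaving $v$ have disjoint supports. By (8), given $H_v$, the number of high edges leaving $v$ has mean $(1+o(1))(M_j-1)\pi_j$ and relative variance $O(e^{-j^2}+n^{-c})$. So we can take $\delta=O(e^{-j^2})$.

Second, the last edge $e$ of the path, of level $i\ge K$, can be high but not good. Then some nonconstant $g$ has $X_e(g)>\tau_i(e^{-i^2})$. By (8) and the union bound, we can take $\delta=O(e^{-i^2})$.

Summing (13) over all depths bounds the probability of either event by $O((eK)^Ke^{-K^2})$, which vanishes as $K\to\infty$. By (12), some run is therefore correct with limiting probability at least $\theta(t)$. Its result is selected, since ML decoding is correct by Lemma 4.2. ∎

## 8. Numerical results

For $r=3$, the nodes of depth $j$ have weights $j-2,j,\dots,3(j-2)$. The equation $\kappa_5(b^2)=5$ reduces to
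$$
263b^2-(30+34\sqrt2)b+4=0,
$$
with smaller root $b\approx0.06582$. At this point $\kappa_2,\dots,\kappa_6$ are approximately $0.87$, $2.36$, $3.88$, $5$, $5.77$, and $\kappa\approx6.52$. Hence $j=5$ is the decisive constraint in (11), and $\beta_3=b^2\approx0.00433$. For $r=4$, the decisive constraint is $j=7$, and $\beta_4\approx0.00252$.

By (1), the whole group multiplies the sustainable noise power by $\beta_r^{-1/q}$. This gives 5.91 dB for $r=3$ and 3.25 dB for $r=4$. The table shows the exponents $\gamma$ of the required number $n^\gamma$ of candidates for $r=3$.

| $\beta$ | Gain, dB | Lists, $\ell$ | Global permutations, $\kappa$ | Local permutations, $\rho$ |
|---|---|---|---|---|
| 1/2 | 0.75 | 0.500 | 0.086 | 0.086 |
| 1/4 | 1.51 | 1.250 | 0.336 | 0.336 |
| 1/16 | 3.01 | 3.063 | 1.402 | 1.316 |
| 1/64 | 4.52 | 5.016 | 3.513 | 2.760 |
| 1/256 | 6.02 | 7.004 | whole group fails | 4.469 |

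These values are limits as $m\to\infty$. They are not estimates for the lengths 256 and 512 simulated in [1].

## 9. Conclusion

For long RM codes of fixed order, permutations achieve a small gain with far fewer candidates than lists. Global permutations, however, offer only about $n^j$ choices for $\binom j{r-1}$ end nodes. This limits their gain to a constant for $r\ge3$ and makes the order $r=2$ critical. Permuting the second-order components separately achieves every fixed gain, always with a smaller exponent than lists.

Two problems remain open. The first is to find the exponents when different permutations compete in one common list, as they do in [1]. The second is to find how fast the probability in Theorem 7.1 declines as the noise power grows from $\sqrt{n\ln n}$ to the ML threshold.
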